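# Learning Long Trajectories with Side Information: A Quantitative Poincaré–Bendixson Theorem and a Dichotomy for Sign Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many trajectories of an unknown vector field must be observed in order to predict its trajectories up to time $T$, on average over the initial state. The side information is the sign pattern of the off-diagonal entries of the Jacobian. For strongly connected patterns, and for vector fields that have $r\ge3$ bounded derivatives and leave a box invariant, we prove a dichotomy. Polynomially many trajectories suffice if the system is planar, has no negative feedback cycle, or is a single ring with negative feedback. Every other pattern requires exponentially many. The main step shows that planar systems and negative rings in this class keep an initial error $h$ small, on average, up to a time that is polynomial in $1/\|h\|$. This step needs no hyperbolicity and no lower bound on the couplings.

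## 1. Preliminary: Measuring the Benefit of Side Information

Let $n\ge 2$, $\Omega=[0,1]^n$ and $T\ge1$. We write $x(t,x_0)$ for the solution of $\dot x=f(x)$ with initial state $x_0$. Norms are Euclidean norms or the associated operator norms.

A *sign pattern* $G$ is a directed graph on $\{1,\dots,n\}$ without self-loops, in which each ordered pair carries a positive edge, a negative edge, both, or neither. A vector field $f$ *obeys* $G$ if the following holds on $\mathbb R^n$ for all $i\ne j$: the derivative $\partial f_i/\partial x_j$ takes a positive (resp. negative) value only if $G$ has a positive (resp. negative) edge $j\to i$. The diagonal entries are free, and any coupling may vanish. This is the side information **Mon** of Ahmadi and El Khadir (2020), imposed globally on off-diagonal entries.

Let $\mathcal F_r(G)$ be the set of $C^r$ vector fields on $\mathbb R^n$ that obey $G$, leave $\Omega$ forward invariant, and have derivatives of orders $0,\dots,r$ bounded by $1$. The value $1$ only fixes the unit of time.

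A learner chooses $N$ initial states in $\Omega$, possibly adaptively and at random, and observes their trajectories exactly on $[0,T]$. It returns a predictor $\hat x$, whose error is

$$\int_\Omega\ \sup_{t\in[0,T]}\|\hat x(t,x_0)-x(t,x_0)\|\,\mathrm dx_0 .$$

We denote by $N_G(T,\varepsilon)$ the least $N$ for which some learner has expected error at most $\varepsilon$ for every $f\in\mathcal F_r(G)$. Our upper bounds go through the *average sensitivity*

$$s_T(f,h):=\int_{\Omega\cap(\Omega-h)}\ \max_{t\in[0,T]}\|x(t,x_0+h)-x(t,x_0)\|\,\mathrm dx_0 .$$

Gronwall's lemma gives $s_T(f,h)\le e^T\|h\|$, and hence a bound on $N_G$ that is exponential in $T$.

We call $G$ a *negative ring* if $n\ge3$ and, after relabeling the variables and applying reflections $x_i\mapsto1-x_i$, every edge is either a positive edge between $i$ and $i+1$ with $i<n$, or a negative edge between $n$ and $1$. Both directions are allowed. The Goodwin oscillator, the repressilator and all three-dimensional competitive systems have such a pattern.

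**Theorem 1** *There are constants $C,\theta>0$, depending only on $n$, with the following property. If $n=2$ or $G$ is a negative ring, then*

$$s_T(f,h)\le C\,T\,\|h\|^{\theta}\qquad\forall f\in\mathcal F_3(G),\ \forall T\ge1,\ \forall h\in\mathbb R^n .$$

The sign of a directed cycle or path is the product of the signs of its edges.

**Theorem 2** *Let $r\ge3$ and let $G$ be strongly connected. There are constants $C,c,\varepsilon_0>0$, depending only on $n$ and $r$, such that the following holds.*

*(i) If $n=2$, or $G$ has no negative cycle, or $G$ is a negative ring, then $N_G(T,\varepsilon)\le(CT/\varepsilon)^C$ for all $T\ge1$ and $\varepsilon\in(0,1]$. Independent uniform initial states suffice.*

*(ii) In every other case, $N_G(T,\varepsilon_0)\ge e^{cT}$ for all sufficiently large $T$.*

Thus a negative feedback loop through all $n\geq3$ variables can be learned from polynomially many trajectories. Allowing one edge between two non-neighbors of the loop makes the problem exponentially hard.

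The exponent $\theta$ given by the proof is exponentially small in $n$. The predictor in (i) interpolates the observed trajectories and need not be the flow of a vector field. Theorem 1 does not need strong connectivity, but we do not classify the patterns that lack it.

### 1.1. Related work

Ahmadi and El Khadir (2020, 2023) show how to impose side information on polynomial models, and they prove density results for a fixed horizon. Their trajectory estimate has a constant exponential in $T$. They observe in experiments that side information compensates for a shortage of trajectories, and they leave open how to quantify this. Henneuse (2025) gives minimax rates for reconstructing a vector field from noisy trajectories, and Doumèche (2026) does so for regression with a physical prior. These are rates for estimating a function. Our question is how the cost of predicting trajectories grows with the horizon.

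Theorems of Poincaré–Bendixson type are due to Hirsch (1982) for three-dimensional competitive systems, and to Mallet-Paret and Smith (1990) and Mallet-Paret and Sell (1996) for cyclic feedback systems. Sanchez (2009), Feng, Wang and Wu (2021), and Weiss and Margaliot (2021) develop the theory through cones of rank two; see also Sontag (2026). The Poincaré–Bendixson theorems describe limit sets. Theorem 1 concerns whole trajectories, including transients, and is uniform over the class. We know of no earlier bound of this kind.

We borrow two facts from that literature. One is the positivity of $2\times2$ minors (Weiss and Margaliot, 2021, following Schwarz, 1970). The other is the injectivity of planar projections (Mallet-Paret and Smith, 1990). The case of Theorem 2 with no negative cycle is an easy consequence of monotonicity.

## 2. Proof of Theorem 1

Fix $f$ as in the theorem. In this section, all constants depend only on $n$. Along a trajectory we write

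$$u(t)=f(x(t,x_0)),\qquad A(t)=Df(x(t,x_0)),\qquad \Phi(t,x_0)=\partial x(t,x_0)/\partial x_0 .$$

Then $\dot u=Au$. The norms of $u$, $A$ and $\dot A$ are at most $1$, and $\dot A$ is $2$-Lipschitz. An *adjoint solution* is a row vector with $\dot\xi=-\xi A$. For such a solution, $\xi u$ is constant.

The proof first bounds the average expansion of areas. This controls $\Phi$ as long as

$$m(y):=\|f(y)\|+\sigma_{\min}(Df(y))$$

is not too small along the trajectory, where $\sigma_{\min}$ is the least singular value. The main difficulty is to show that a typical trajectory on which $m$ becomes very small has nearly come to rest.

### 2.1. A bound on areas

Let $\Lambda^2M$ be the matrix of $2\times2$ minors of $M$, and define $A^{[2]}$ by $\Lambda^2e^{tA}=e^{tA^{[2]}}$ for constant $A$.

For $n\ge3$, extend all vectors to indices in $\mathbb Z$ by the rule $v_{i+n}=-v_i$. Put $p_i=|A_{i,i+1}|$ and $q_i=|A_{i+1,i}|$, with matrix indices taken modulo $n$. The equation $\dot v=Av$ becomes

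$$\dot v_i=q_{i-1}v_{i-1}+A_{ii}v_i+p_iv_{i+1}.$$

For two solutions $v,v'$, the minors $\omega_{ij}=v_iv'_j-v_jv'_i$ satisfy $\omega_{ii}=\omega_{i,i+n}=0$ and $\omega_{j,i+n}=\omega_{ij}$. Moreover,

$$\dot\omega_{ij}=(A_{ii}+A_{jj})\omega_{ij}+q_{i-1}\omega_{i-1,j}+p_i\omega_{i+1,j}+q_{j-1}\omega_{i,j-1}+p_j\omega_{i,j+1}.$$

So the off-diagonal entries of $A^{[2]}$ are nonnegative. Hence $\Lambda^2$ of any forward transition matrix is entrywise nonnegative, with a positive diagonal. This also holds for $n=2$, where it is a determinant. If all $p_i,q_i$ are positive, then $A^{[2]}$ is irreducible.

Call a plane *positive* (resp. *nonnegative*) if it has a basis whose minors $\omega_{ij}$, $1\le i<j\le n$, are all positive (resp. nonnegative). These properties persist forward in time for solutions of $\dot v=Av$, and backward in time for adjoint solutions.

**Lemma 3** *For every $t\ge0$ and every ball $B$ of radius $\rho$,*

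$$\mu_t(B):=\int_\Omega\|\Lambda^2\Phi(t,x_0)\|\,\mathbf 1_B(x(t,x_0))\,\mathrm dx_0\le C\rho^2 .$$

*In particular, the measure $\mu_t$ defined by this formula has total mass at most $C$.*

**Proof** Let $V$ be the plane spanned by $a=(1,\dots,1)$ and $b=(1,2,\dots,n)$. The minors of this basis are at least $1$. Therefore $\|\Lambda^2\Phi\|\le\sum_{i<j}\omega_{ij}$, where $\omega=\Phi a\wedge\Phi b$. On each translate of $V$, the function $\omega_{ij}$ is a constant multiple of the Jacobian determinant of

$$x_0\mapsto(x_i(t,x_0),x_j(t,x_0)).$$

This map is injective on the translate. Indeed, the difference $v$ of two distinct trajectories solves a linear equation whose matrix is an average of Jacobians, and so has the same sign pattern. Complete $v(0)\in V$ to a basis of $V$ with positive minors. The minors stay positive, so $(v_i(t),v_j(t))\ne0$.

By a change of variables, the integral of $\omega_{ij}\mathbf 1_B(x(t,x_0))$ over each translate is at most $C\rho^2$. We conclude by Fubini's theorem. The last claim follows because $\mu_t$ is supported in $\Omega$. ■

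### 2.2. If $m$ stays away from zero

**Lemma 4** *For every $\zeta\in(0,1]$ there is a function $H:\Omega\to[0,\infty]$ with $\int_\Omega H\le CT^3\zeta^{-n-2}$ and the following property. If $t\le T$ and $m(x(s,x_0))\ge\zeta$ for all $s\in[0,t]$, then $\|\Phi(t,x_0)\|\le H(x_0)$.*

**Proof** Let $R=\{y\in\Omega:m(y)\ge\zeta\}$ and $\psi=\mathbf 1_R\min\{\|f\|^{-2},e^T\|f\|^{-1}\}$. Define

$$H(x_0)=1+T\psi(x_0)+3T\int_0^T\|\Lambda^2\Phi(s,x_0)\|\,\psi(x(s,x_0))\,\mathrm ds .$$

To prove the bound on $\Phi$, we may assume $u(0)\ne0$, since otherwise $H(x_0)=\infty$. Let $\dot v=Av$ with $\|v(0)\|=1$. Write $v=\alpha u+v^\perp$ with $v^\perp$ orthogonal to $u$. Differentiating $\alpha=\langle u,v\rangle/\|u\|^2$ gives

$$|\dot\alpha|=\frac{|\langle Au,v^\perp\rangle+\langle u,Av^\perp\rangle|}{\|u\|^2}\le2\,\frac{\|u\wedge v\|}{\|u\|^2}.$$

We also have $|\alpha(0)|\le\psi(x_0)$ and $\|v\|\le|\alpha|+\|u\wedge v\|/\|u\|^2$. Since $\|u(0)\|\le\min\{1,e^T\|u(s)\|\}$,

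$$\frac{\|u(s)\wedge v(s)\|}{\|u(s)\|^2}\le\|\Lambda^2\Phi(s,x_0)\|\,\psi(x(s,x_0)).$$

Inserting these bounds in $\|v(t)\|\le1+\int_0^t\|v\|$ gives $\|v(t)\|\le H(x_0)$.

To integrate $H$, we claim that

$$\mu_s(R\cap\{\|f\|\le\rho\})\le C\zeta^{-n-2}\rho^2\qquad\forall\rho>0.\tag{1}$$

For $\rho\ge\zeta/2$, this follows from the bound on the total mass. For $\rho<\zeta/2$, divide $\Omega$ into at most $C\zeta^{-n}$ cubes of diameter at most $\zeta/2$. Let $y,y'$ be points of the set in (1) that lie in the same cube. Then $\sigma_{\min}(Df(y))\ge\zeta/2$, and Taylor's formula gives

$$2\rho\ge\|f(y')-f(y)\|\ge\tfrac\zeta4\|y'-y\|.$$

So the set is covered by $C\zeta^{-n}$ balls of radius $8\rho/\zeta$, and Lemma 3 gives (1). Summing over dyadic values of $\|f\|$, we obtain

$$\int\psi\,\mathrm d\mu_s\le C\zeta^{-n-2}\sum_{j\ge0}\min\{1,e^T2^{-j}\}\le CT\zeta^{-n-2}.$$

As $\mu_0$ is Lebesgue measure on $\Omega$, the bound on $\int H$ follows. ■

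### 2.3. If $m$ becomes very small

**Proposition 5** *There are constants $K$ and $T_0$ such that the following holds for $T\ge T_0$. Suppose that $\|\Lambda^2\Phi(t,x_0)\|\le T^4$ for all $t\in[0,T^2]$, and that $m(x(t_0,x_0))\le T^{-K}$ for some $t_0\in[0,T]$. Then every eigenvalue of $A(t_0)$ has real part less than $1/T$.*

An unstable direction together with a neutral one expands areas. However, these areas could have been contracted exponentially before time $t_0$. We need three lemmas to exclude this.

The first two share the following setting. Let $[s,t_0]\subseteq[0,T]$ have length at least $1$, and let $0<\rho\le1/T$. Let $\Pi(t)$ be a plane of adjoint solutions such that $\Pi(t_0)$ is nonnegative. Let $Q(t)$ be the orthogonal projector onto $\Pi(t)$, and let $\xi(t)\in\Pi(t)$ be an adjoint solution. We assume that

$$\|Qu\|\le\rho\ \text{ and }\ \|\xi\|\le1\ \text{ on }[s,t_0],\qquad\|\xi(s)\|\le\rho.\tag{2}$$

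For $n\ge3$, a direct computation gives

$$\frac{\mathrm d}{\mathrm dt}(\xi_iu_i)=J_i-J_{i-1},\qquad J_i:=p_i\xi_iu_{i+1}-q_i\xi_{i+1}u_i .\tag{3}$$

**Lemma 6** *If $n\ge3$ and (2) holds, then on $[s,t_0]$,*

$$\max_i|\xi_iu_i|\le CT\rho,\qquad\min_iJ_i\le C\rho,\qquad\max_iJ_i\ge-C\rho .$$

**Proof** Let $M$ be the ring matrix with zero diagonal and all $p_i=q_i=1$. The plane $\Pi(t_0)e^{\kappa M}$ is positive for every $\kappa>0$. By continuity, we may therefore assume that $\Pi(t)$ is positive on $[s,t_0]$. We may also assume $\xi\neq0$.

Put $\hat u=u-Qu$. From $\dot Q=-(I-Q)A^{\mathsf T}Q-QA(I-Q)$ we get

$$\tfrac{\mathrm d}{\mathrm dt}(Qu)=\big(QA-(I-Q)A^{\mathsf T}\big)Qu .$$

Hence $\dot{\hat u}=A\hat u+O(\rho)$. Define $\hat J_i$ as in (3), with $\hat u$ in place of $u$. Define $P_i$, up to an additive constant, by $P_i-P_{i-1}=\xi_i\hat u_i$. This sequence is $n$-periodic because $\xi\hat u=0$.

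*We claim that $\hat J_i\le0$ at every index $i$ where $P$ is maximal.* Shift the indices so that $i=0$, and normalize $P_0=P_n=0$. Then $\xi_0\hat u_0\ge0\ge\xi_1\hat u_1$, which proves the claim when $\xi_0\xi_1>0$.

Otherwise $\xi_1\xi_n\ge0$. Complete $\xi$ to a basis $\xi,\eta$ of $\Pi$ with $\omega_{ij}=\xi_i\eta_j-\xi_j\eta_i>0$ for $1\le i<j\le n$. Negating $\xi,\eta,\hat u$ together changes neither $P$ nor $\hat J$, so we may assume $\xi_1,\xi_n\ge0$. These two numbers are not both zero, as $\omega_{1n}>0$. The identity $\omega_{1n}\xi_i=\omega_{in}\xi_1+\omega_{1i}\xi_n$ then gives $\xi_i>0$ for $1<i<n$.

Let $[i_0,i_1]$ be the range of indices in $[1,n]$ with $\xi_i>0$. On this range, $\eta_i/\xi_i$ is strictly increasing. Also, $P_{i_0-1}=P_{i_1}=0$ and $P\le0$. Summation by parts yields

$$\Sigma:=\sum_{i=i_0}^{i_1}\eta_i\hat u_i=\sum_{i=i_0}^{i_1-1}P_i\Big(\frac{\eta_i}{\xi_i}-\frac{\eta_{i+1}}{\xi_{i+1}}\Big)\ge0 .$$

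We now use $\eta\hat u=0$ in each of the three possible cases.

- If $\xi_1,\xi_n>0$, then $\Sigma=0$. Hence $P=0$, $\hat u=0$ and $\hat J_0=0$.
- If $\xi_1=0$, then $\eta_1<0$ and $\eta_1\hat u_1=-\Sigma\le0$. Hence $\hat J_0=-p_0\xi_n\hat u_1\le0$.
- If $\xi_n=0$, then $\eta_n>0$ and $\eta_n\hat u_n=-\Sigma\le0$. Hence $\hat J_0=q_0\xi_1\hat u_n\le0$.

This proves the claim. Applied to $-\hat u$, it shows that $\hat J_i\ge0$ where $P$ is minimal. Since $J_i=\hat J_i+O(\rho)$, the last two inequalities of the lemma follow.

Finally, $\frac{\mathrm d}{\mathrm dt}(P_i-P_j)=\hat J_i-\hat J_j+O(\rho)$. The Lipschitz function $W=\max P-\min P$ thus satisfies $\dot W\le C\rho$ almost everywhere. As $W(s)\le\rho$ and $|\xi_iu_i|\le W+\rho$, the first inequality follows. ■

The next lemma says that $\xi$ evolves almost as if $A$ were constant.

**Lemma 7** *There is a constant $\beta\in(0,1]$ such that (2) implies $\|\xi A^k\dot A\|\le C(T\rho)^\beta$ on $[s,t_0]$ for $0\le k\le2n$.*

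**Proof** If $n=2$, then $Q=I$ and $\|\dot A\|\le\|u\|\le\rho$. Let $n\ge3$ and $\delta=T\rho$.

The functions $\xi_iu_i$ are $O(\delta)$ and have bounded second derivatives on an interval of length at least $1$. Their first derivatives are therefore $O(\delta^{1/2})$. By (3) and Lemma 6, every $J_i$ is $O(\delta^{1/2})$. The product of the two terms of $J_i$ is $O(\delta^2)$, so each term is $O(\delta^{1/2})$. In other words,

$$|\xi_iA_{il}u_l|\le C\delta^{1/2}\qquad\forall l\ne i .$$

We recall the inequality of Glaeser (1963): a nonnegative $C^2$ function $g$ on $\mathbb R^n$ with $\|D^2g\|\le1$ satisfies $\|\nabla g\|^2\le2g$. For $l\ne i$, it applies to $\partial_lf_i$ or to its negative. Since $\dot A_{ij}=\sum_l(\partial_j\partial_lf_i)u_l$, the norm $d_i$ of the $i$-th row of $\dot A$ satisfies

$$|\xi_i|\,d_i\le C|\xi_iu_i|+C\sum_{l\ne i}|\xi_i|\,|A_{il}|^{1/2}|u_l|\le C\delta^{1/4}.$$

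Put $z^k=\xi A^k$. Suppose that $|z^j_i|d_i\le\epsilon$ on $[s,t_0]$ for all $i$ and all $j\le k$. We show that $|z_i^{k+1}|d_i\le C\epsilon^{1/3}$. The lemma then follows by induction, with $\beta=3^{-2n}/4$.

We may assume $\epsilon\le1$. The bound is clear at times where $d_i\le\epsilon^{1/3}$. At any other time $t$, take a subinterval of $[s,t_0]$ of length $\epsilon^{1/3}/4$ with endpoint $t$. On it we have $d_i\ge\epsilon^{1/3}/2$, and so $|z_i^k|\le2\epsilon^{2/3}$. The hypothesis also gives $\dot z^k=-z^{k+1}+O(\epsilon)$. Integrating over the subinterval, and using that $z^{k+1}$ is $C$-Lipschitz, we get $|z^{k+1}_i(t)|\le C\epsilon^{1/3}$. ■

The third lemma is a maximum principle whose constant is polynomial in the length of the interval.

**Lemma 8** *Let $y_0,\dots,y_{2n}$ be Lipschitz functions from an interval of length $L\ge1$ to $[-1,1]$, and let $\delta>0$. Suppose that*

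- *$|\dot y_k-y_{k+1}|\le\delta$ almost everywhere, for $k<2n$;*
- *$\det(y_{i+j})_{0\le i,j\le n}=0$ everywhere;*
- *$|y_k|\le\delta$ at both endpoints, for all $k$.*

*Then $|y_0|\le CL^2\delta^{2^{-n}}$ everywhere.*

**Proof** We may assume $\delta\le1$. Let $\Delta_k=\det(y_{i+j})_{0\le i,j<k}$, with $\Delta_0=1$, and let $M_k=\max|\Delta_k|$. Let $\mathcal D$ be the derivation on polynomials in the $y_j$ with $\mathcal Dy_j=y_{j+1}$. Sylvester's determinant identity (see Karlin, 1968), applied to the Hankel matrix of size $k+1$, reads

$$\Delta_k\,\mathcal D^2\Delta_k-(\mathcal D\Delta_k)^2=\Delta_{k+1}\Delta_{k-1}.$$

For $1\le k\le n$, the polynomial $F=\Delta_k^2$ thus satisfies

$$\mathcal D^2F=4(\mathcal D\Delta_k)^2+2\Delta_{k+1}\Delta_{k-1}\ge-CM_{k+1}.$$

Along the interval, $\dot F=\mathcal DF+O(\delta)$ and $\frac{\mathrm d}{\mathrm dt}\mathcal DF\ge-C(M_{k+1}+\delta)$. So $F$ is within $CL^2(M_{k+1}+\delta)$ of a convex function. As $F=O(\delta)$ at the endpoints,

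$$M_k^2\le CL^2(M_{k+1}+\delta).$$

Starting from $M_{n+1}=0$, we arrive at $M_1\le CL^2\delta^{2^{-n}}$. ■

We also use two elementary estimates. If $\|A\|\le1$ and $\lambda$ is the largest real part of an eigenvalue of $A$, the Schur form gives

$$\|e^{\tau A}\|\le C(1+\tau)^{n-1}e^{\lambda\tau}\qquad\forall\tau\ge0.\tag{4}$$

Next, let $B,L\ge1$, and suppose that $\|e^{\tau Df(y)}\|\le B$ for $\tau\in[0,L]$. If $\|f(y)\|$ and $\|y'-y\|$ are at most $\zeta$, where $0<\zeta\le(3BL)^{-2}$, then

$$\|x(\tau,y')-y\|\le3BL\zeta\qquad\forall\tau\in[0,L].\tag{5}$$

Indeed, as long as (5) holds, variation of constants bounds its left side by $B\zeta+BL(\zeta+\frac12(3BL\zeta)^2)$, which is strictly less than $3BL\zeta$.

**Proof (of Proposition 5)** Put $A_0=A(t_0)$. Let $\lambda_1\ge\lambda_2$ be the two largest real parts of its eigenvalues, counted with multiplicity. Suppose that $\lambda_1\ge1/T$. Since $|\det A_0|\le T^{-K}$, some eigenvalue has modulus at most $T^{-K/n}$. For large $K$ and $T$, this gives $\lambda_2\ge-1/(2T)$. We derive a contradiction in three steps.

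*Step 1: an invariant nonnegative plane.* There is a nonnegative plane $\Pi$ of row vectors, with unit bivector $\Xi$, such that

$$\Xi A_0^{[2]}=(\lambda_1+\lambda_2)\,\Xi .$$

This is trivial for $n=2$. For $n\geq3$, suppose first that all $p_i,q_i$ are positive. Multiply the bivector of a positive plane by $\Lambda^2e^{\tau A_0}$, normalize, and let $\tau\to\infty$. By the Perron–Frobenius theorem, the limit is the dominant left eigenvector of $A_0^{[2]}$, whose eigenvalue is $\lambda_1+\lambda_2$. It represents a plane because the Grassmannian is compact. The general case follows by taking a limit of such matrices.

The plane $\Pi$ is invariant under $A_0$, and the restriction of $A_0$ to it has trace $\lambda_1+\lambda_2$. Both eigenvalues of the restriction therefore have real part at least $\lambda_2\geq-1/(2T)$.

*Step 2: no earlier contraction.* Let $k_0=1+6\cdot2^n/\beta$ and $\rho=T^{-k_0}$, and take $K\ge2k_0$. We claim that every adjoint solution with $\xi(t_0)\in\Pi$ satisfies

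$$\|\xi(0)\|\ge\rho\,\|\xi(t_0)\| .\tag{6}$$

If not, let $s<t_0$ be the last time at which the minimum of $\|\xi(s)\|/\|\xi(t_0)\|$ over these solutions equals $\rho$. Then $t_0-s\ge\log(1/\rho)\ge1$. For $t\in[s,t_0]$, all these solutions satisfy

$$|\xi(t)u(t)|=|\xi(t_0)u(t_0)|\le\rho^2\|\xi(t_0)\|\le\rho\|\xi(t)\| .$$

Thus $\|Qu\|\le\rho$ on $[s,t_0]$. Choose $\xi$ attaining the minimum at time $s$, and scale it so that $\max_{[s,t_0]}\|\xi\|=1$. Then (2) holds.

For this step only, replace $A(t)$ by $A_0$ for $t>t_0$, and continue $\xi$ as an adjoint solution of the modified equation. On $[s,t_0+T^2]$, define

$$Y^k(t)=e^{-(t-s)/T}\,\xi(t)\,\big(-A(t)-I/T\big)^k,\qquad 0\le k\le2n .$$

Lemma 7 gives $\dot Y^k=Y^{k+1}+O((T\rho)^\beta)$ before $t_0$, and there is no error after $t_0$. By Step 1 and the two-dimensional case of (4),

$$\|Y^k(t_0+\tau)\|\le C(1+\tau)e^{-\tau/(2T)}.$$

So $Y^k$ is $O(T)$ everywhere and, for large $T$, it is $O(\rho)$ at both endpoints. By the Cayley–Hamilton theorem, any fixed coordinate of $Y^0,\dots,Y^{2n}$ has a vanishing Hankel determinant of size $n+1$. Applying Lemma 8 to each coordinate, divided by $CT$, we obtain

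$$e^{-1}\le\max\|Y^0\|\le CT^5(T\rho)^{\beta2^{-n}}=C/T .$$

This is false for large $T$, which proves (6).

*Step 3: later expansion.* We return to the true trajectory. By (6), $\|\Xi\,\Lambda^2\Phi(t_0,x_0)\|\ge\rho^2$. Hence there is a unit bivector $\omega_0$ such that $g(t)=\Xi\,\Lambda^2\Phi(t,x_0)\,\omega_0$ satisfies $g(t_0)\ge\rho^2$.

Let $L=(4k_0+10)\lambda_1^{-1}\log T$. For large $T$, we have $t_0+L\le T^2$. By (4) and (5), there is a constant $k_1$, independent of $K$, such that $\|A(t)-A_0\|\le T^{k_1-K}$ on $[t_0,t_0+L]$ whenever $K$ is large. On this interval,

$$\dot g=(\lambda_1+\lambda_2)g+O(T^{k_1+4-K}),\qquad\lambda_1+\lambda_2\ge\lambda_1/2 .$$

For large $K$, it follows that $g(t_0+L)\ge\frac12\rho^2e^{\lambda_1L/2}=\frac12T^5$. This contradicts $|g|\le T^4$. ■

### 2.4. Combining the two cases

Let $T$ be large and $\zeta=T^{-K}$, where we increase $K$ so that $K\ge2n+1$. Let $H$ be given by Lemma 4 with $\zeta/2$ in place of $\zeta$. Let $K'=(n+3)K+4$, and assume $\|h\|\le T^{-K'}$. Call $x_0\in\Omega\cap(\Omega-h)$ *good* if

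$$\max_{t\le T^2}\|\Lambda^2\Phi(t,x_0)\|\le T^4\qquad\text{and}\qquad\|h\|\int_0^1H(x_0+\alpha h)\,\mathrm d\alpha<\zeta/4 .$$

The norm of $\Lambda^2\Phi$ changes by a bounded factor in unit time. By Markov's inequality and Lemma 3 at integer times, the first condition fails on a set of volume at most $C/T^2$. By Markov's inequality and Lemma 4, the second fails on a set of volume at most $C/T$.

Let $x_0$ be good. Let $t_0$ be the first time in $[0,T]$ with $m(x(t_0,x_0))\le\zeta$, and put $t_0=T$ if there is none. We claim that

$$\|x(t,x_0+\alpha h)-x(t,x_0)\|<\zeta/4\qquad\forall t\in[0,t_0],\ \forall\alpha\in[0,1].\tag{7}$$

This is clear if $t_0=0$. Otherwise, suppose that $\alpha_0$ is the least $\alpha$ for which (7) fails. Since $m$ is $2$-Lipschitz, the trajectories with $\alpha\le\alpha_0$ satisfy $m\ge\zeta/2$ on $[0,t_0]$. Lemma 4 applies to all of them. Integrating its bound over $\alpha$ proves (7) at $\alpha_0$, a contradiction.

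If $t_0<T$, Proposition 5 and (4) let us apply (5) at $y=x(t_0,x_0)$, with $L=T$ and $B=CT^{n-1}$. The trajectories from $x_0$ and $x_0+h$ then remain within $CT^n\zeta\le C/T$ of $y$ on $[t_0,T]$. We have shown that

$$s_T(f,h)\le C/T\qquad\text{for all large }T\text{ and all }\|h\|\le T^{-K'} .$$

Now let $T\geq1$ and $h\ne0$ be arbitrary, and put $\theta=1/K'$ and $T'=\|h\|^{-\theta}$. If $T'$ is large and $T'\ge T$, then $s_T\le s_{T'}\le C\|h\|^\theta$. Otherwise $T\|h\|^\theta$ is bounded below by a positive constant, and the bound $s_T\le\sqrt n$ suffices. This proves Theorem 1. ■

## 3. Proof of Theorem 2

In this section, constants may depend on $n$ and $r$.

### 3.1. If $G$ is one of the patterns in (i)

Suppose first that $G$ has no negative cycle. Since $G$ is strongly connected, all walks from vertex $1$ to a given vertex have the same sign. Reflecting the variables for which this sign is negative makes every edge positive. Then $\Phi$ is entrywise nonnegative, and $\int_\Omega\Phi_{ij}(t,x_0)\,\mathrm dx_0\le1$ because $x_i(t,x_0)\in[0,1]$. From $\max_{t\le T}\|\Phi\|\le1+\int_0^T\|\Phi\|$ we get $s_T(f,h)\le CT\|h\|$. Together with Theorem 1, this shows that $s_T(f,h)\le CT\|h\|^\theta$ in all three cases.

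Divide $\Omega$ into $M^n$ equal cubes, and draw $N$ independent uniform initial states. For each $x_0$, predict the first observed trajectory that starts in the cube of $x_0$. Predict $0$ if there is none.

A given cube is empty with probability $(1-M^{-n})^N\le M^n/N$. Otherwise, its first sample is uniform in it. The expected error is therefore at most

$$\sqrt n\,\frac{M^n}{N}+2^n\sup_{\|h\|\le\sqrt n/M}s_T(f,h)\le\sqrt n\,\frac{M^n}N+CTM^{-\theta}.$$

Taking $M$ of order $(T/\varepsilon)^{1/\theta}$ and $N$ of order $M^n/\varepsilon$ proves (i).

### 3.2. If $G$ is any other pattern

**Lemma 9** *Let $n\ge3$. If $G$ is strongly connected, has a negative cycle, and is not a negative ring, then it contains one of the following:*

*(A) a negative cycle, and an edge into it from a vertex outside it;*

*(B) two internally disjoint paths of opposite signs from one vertex to another, and an edge into their initial vertex from a vertex outside both paths.*

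**Proof** If some negative cycle misses a vertex, strong connectivity gives (A). Suppose instead that every negative cycle visits all vertices, and label one of them $Z:1\to2\to\dots\to n\to1$. All shorter cycles are positive. In particular, any edge $j\to j-1$ has the sign of the edge $j-1\to j$ of $Z$.

As $G$ is not a negative ring, it has a signed edge $j\to i$ outside $Z$ with $i\ne j-1$. This edge and the path from $j$ to $i$ along $Z$ have opposite signs. This is clear if $i=j+1$. Otherwise, the edge forms a shorter, hence positive, cycle with the rest of $Z$. The vertex $j-1$ lies on neither path, so we have (B). ■

Name the variables of this subgraph as follows.

- The outside vertex is $w$, and its edge points to $x_1$.
- In (A), $v$ is the predecessor of $x_1$ on the cycle, and $a$ is the predecessor of $v$.
- In (B), $v$ is the final vertex, and $a,a'$ are its predecessors on the two paths.
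- The vertices other than $w$, $x_1$ and $v$ are called *relays*. Each of $a,a'$ is either a relay or $x_1$.

Removing the edge $v\to x_1$ in (A), or $a'\to v$ in (B), leaves a tree. After reflections, we may thus assume that this edge is negative and all the others are positive.

We build systems in which $w$ is constant and $x_1$ is a slow clock. A deviation $E$ is first contracted, then displaced by a hidden function of $w$, and finally amplified.

**The vector fields.** We work on $[-13,13]^n$ and rescale at the end. Fix the following smooth functions of one variable:

- a convex function $\varphi$ with $\varphi(z)=|z|$ for $|z|\ge1$;
- a function $\gamma$ with values in $[0,1]$, equal to $0$ on $[-4,4]$ and to $1$ outside $[-5,5]$;
- a small nonzero function $g\ge0$ supported in $[2,3]$;
- a function $b_0$ with values in $[0,1]$, supported in $(0,1)$ and equal to $1$ on $[\frac13,\frac23]$;
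- a nondecreasing function $\kappa$ that is constant on $[-\frac{15}4,\frac{15}4]$ and has a large constant slope for $|z|\ge4$.

Let $L$ be large, $\nu=1/L$ and $M=\lfloor e^{L/(5r)}\rfloor$. For signs $\sigma_0,\dots,\sigma_{M-1}\in\{\pm1\}$, put

$$b(w)=M^{-r}\sum_j\sigma_j\,b_0(Mw-j),\qquad P=w\,g(-x_1)+(w+b(w))\,g(x_1),\qquad E=v-\varphi(x_1).$$

We take $g$ small enough that $|P|\le\frac12$ on the box and $\int g\le\frac18$.

Each relay $z$ with predecessor $z^-$ follows $\dot z=\nu+z^--z$. The variable $w$ and all variables outside the subgraph are constant. The remaining two equations are given in the table.

| Case | $\dot x_1$ | $\dot v$ |
|---|---|---|
| (A) | $\dfrac{\nu}{1-P}-\gamma(x_1)E$ | $\nu\varphi'(a)$ |
| (B) | $\dfrac{\nu}{1-P}$ | $\nu\varphi'(a)+\gamma(a)\varphi'(a)(v-\varphi(a))+\kappa(a)-\kappa(a')$ |

For large $L$ we have $|b'|\le1$, so $\dot x_1$ is nondecreasing in $w$. The convexity of $\varphi$ and the slope of $\kappa$ make $\dot v$ nondecreasing in $a$. (If $a=a'=x_1$, both signed edges are present and there is no constraint to check.) The signs on the other edges are evident. So this field $F$ obeys $G$ on the box. Its derivatives up to order $r$ are bounded independently of $L$ and $\sigma$.

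**The trajectories.** Let $D$ be the largest distance between a relay and $x_1$, with $D=0$ if there are no relays. The differences between the relays and $x_1$ solve a triangular linear system with diagonal $-1$. Hence

$$D(t)\le Ce^{-(t-s)/2}D(s)+C\int_s^te^{-(t-\tau)/2}\,|\dot x_1(\tau)-\nu|\,\mathrm d\tau .\tag{8}$$

In both cases,

$$\dot E=\gamma(x_1)\varphi'(x_1)E-\varphi'(x_1)\frac{\nu P}{1-P}+\mathcal R,\qquad|\mathcal R|\le CD .\tag{9}$$

The remainder $\mathcal R$ vanishes when $\frac32\le|x_1|\le\frac72$ and $D\le\frac14$. In case (A), it equals $\nu(\varphi'(a)-\varphi'(x_1))$.

Fix a small constant $\delta>0$. Let $U$ be the set of initial states in which $x_1$ and the relays are within $\delta$ of $-7$, $v$ is within $\delta$ of $7$, and all other variables lie in $[0,1]$. Consider a state in $U$ with $w$ in the middle third of the cell $[j/M,(j+1)/M]$. Then $b(w)=\sigma_jM^{-r}$, and $M^{-r}\ge e^{-L/5}$.

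*Until $x_1$ reaches $-4$.* Here $P=0$ and $\varphi'(x_1)=-1$. In case (A), we have $\dot E=-\gamma E$ and $\dot x_1=\nu+\dot E$ as long as $D\le\frac14$. In case (B), we have $\dot x_1=\nu$ and $\dot E=-\gamma E+O(D)$. In both cases $\gamma(x_1)=1$ for $t\le L$, and (8) gives

$$|E(t)|+D(t)\le C\delta\,e^{-\min\{t,L\}/2}.$$

For small $\delta$, the condition $D\le\frac14$ therefore persists. This stage lasts between $L$ and $4L$.

*While $x_1$ crosses $[-4,4]$.* Here $\gamma(x_1)=0$ and $\dot x_1=\nu/(1-P)$. The stage lasts at most $12L$, and $D=O(\nu)$.

Whenever $|x_1|\notin[\frac32,\frac72]$, we have had $\dot x_1=\nu$ either since the start of the stage or for the last $L/2$ units of time. At such times, (8) gives $D=O(e^{-L/4})$. So $\mathcal R=O(e^{-L/4})$ throughout the stage. By (9), $|E|\le\frac12$ throughout, and its final value is

$$E_0=-\int_{-4}^4\varphi'(x_1)P\,\mathrm dx_1+O(Le^{-L/4})=-\sigma_jM^{-r}\int g+O(Le^{-L/4}).$$

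Note that the two terms linear in $w$ have cancelled. For large $L$, the sign of $E_0$ is $-\sigma_j$ and $|E_0|\ge ce^{-L/5}$.

*From then on, until $|E|=1$.* Restart time at the beginning of this stage. The variable $x_1$ stays at least $4$ and the relays stay at least $3$, so $\dot E=\gamma(x_1)E+\mathcal R$. In case (A), $\mathcal R=0$ and $x_1=4+\nu t-(E-E_0)$. In case (B), $x_1=4+\nu t$, and (8) gives $\int|\mathcal R|=O(e^{-L/4})$. In both cases, $E$ keeps its sign and

$$|E(t)|\ge\tfrac12|E_0|\exp\int_0^t\gamma(x_1(\tau))\,\mathrm d\tau .$$

If this stage lasted $4L$, we would have $\gamma(x_1)=1$ on $[3L,4L]$, and the right side would exceed $1$. So the stage ends earlier.

The three stages take place in $[-12,12]^n$ and last at most $20L$ in total. Compare the two trajectories obtained from the two values of $\sigma_j$, at the first time when one of them has $|E|=1$. On the other trajectory, $E$ has the opposite sign or $|E|\le\frac12$. Since $E$ is $2$-Lipschitz, the two states are at distance at least $\frac14$.

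**Normalization.** Let $\pi:\mathbb R\to[-13,13]$ be smooth and nondecreasing, with bounded derivatives, and equal to the identity on $[-12,12]$. Let $\chi$ be smooth and odd, equal to $0$ on $[-12,12]$ and to $1$ on $[13,\infty)$. Replace $F_i$ by

$$F_i(\pi(x_1),\dots,\pi(x_n))-C_1\chi(x_i),$$

where the constant $C_1$ bounds $F$ on the box. The new field obeys $G$ on $\mathbb R^n$, leaves $[-13,13]^n$ invariant, and agrees with $F$ on $[-12,12]^n$. Map the box affinely onto $\Omega$ and slow time by a constant factor. The result belongs to $\mathcal F_r(G)$, and the time $20L$ becomes $T$ when $L$ is a suitable constant multiple of $T$.

**The lower bound.** Choose the signs $\sigma_j$ independently and uniformly at random. If $w$ starts in $[0,1]$, it is constant. If it starts outside, it never enters $[0,1]$. Each observed trajectory thus depends on at most one sign, which is determined by its initial state.

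Suppose that $N\le M/2$, and reveal this sign to the learner after each observation. At least half of the signs remain independent and uniform given everything revealed. Consider a state in $U$ with $w$ in the middle third of one of the corresponding cells. It has two equally likely trajectories, at a distance bounded below by a positive constant. Any prediction has expected error at least half of that distance.

These states have volume at least $\operatorname{vol}(U)/6$. The expected error therefore exceeds a constant $\varepsilon_0>0$, on average over the signs and hence for some choice of them. We conclude that $N_G(T,\varepsilon_0)>M/2\ge e^{cT}$ for large $T$. This proves (ii). ■

## References

A. A. Ahmadi and B. El Khadir. Learning dynamical systems with side information. *Proceedings of Machine Learning Research*, 120:718–727, 2020, with a supplement of proofs. Extended version in *SIAM Review*, 65(1), 2023.

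N. Doumèche. Minimax rates for imperfect physics-informed regression. arXiv:2610.29532, 2026.

L. Feng, Y. Wang, and J. Wu. Generic behavior of flows strongly monotone with respect to high-rank cones. *Journal of Differential Equations*, 275, 2021.

G. Glaeser. Racine carrée d'une fonction différentiable. *Annales de l'Institut Fourier*, 13, 1963.

H. Henneuse. On vector field reconstruction from noisy ODE in high ambient dimension. arXiv:2503.08355, 2025.

M. W. Hirsch. Systems of differential equations which are competitive or cooperative. I: Limit sets. *SIAM Journal on Mathematical Analysis*, 13, 1982.

S. Karlin. *Total Positivity*. Stanford University Press, 1968.

J. Mallet-Paret and G. R. Sell. The Poincaré–Bendixson theorem for monotone cyclic feedback systems with delay. *Journal of Differential Equations*, 125, 1996.

J. Mallet-Paret and H. L. Smith. The Poincaré–Bendixson theorem for monotone cyclic feedback systems. *Journal of Dynamics and Differential Equations*, 2, 1990.

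L. A. Sanchez. Cones of rank 2 and the Poincaré–Bendixson property for a new class of monotone systems. *Journal of Differential Equations*, 246, 2009.

B. Schwarz. Totally positive differential systems. *Pacific Journal of Mathematics*, 32, 1970.

E. D. Sontag. Some intuition for why cooperative systems "look 1-dimensional" and 2-cooperative systems "look 2-dimensional". arXiv:2607.27176, 2026.

E. Weiss and M. Margaliot. A generalization of linear positive systems with applications to nonlinear systems: Invariant sets and the Poincaré–Bendixson property. *Automatica*, 123, 2021.
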